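# Locally Private Tuning of Wasserstein Projection: Sharp Thresholds at Integer Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Takakura, Liew and Hasegawa (2026) showed that every locally differentially private (LDP) sampler is dominated by a Wasserstein Projection Mechanism (WPM), and they identified its minimax base measure. We determine how far this worst-case guarantee can be improved by privately tuning the base measure to the users' aggregate distribution. On metric spaces with $k$ points, for fixed $\varepsilon$ and any non-integer $C>1$, coming within a factor $C$ of the best mechanism takes $\tilde\Theta(k^{1/\lfloor C\rfloor})$ users. If the output space may differ from the input space, the exponent is $1/t$, where $t$ is the largest *odd* integer below $C$. The lower bounds hold for fully interactive protocols, and an efficient protocol with one bit per user matches them. On Euclidean spaces, $O(\log^2k)$ users suffice for every $C>1$.

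## 1 Introduction

Local differential privacy (Kasiviswanathan et al., 2011) protects users without a trusted server. In *private sampling* (Husain et al., 2020; Park et al., 2024), a user holds a distribution and releases one point whose law should resemble it. Takakura et al. (2026) measure this resemblance in Wasserstein distance. They prove that it is always best to project onto an LDP polytope, so the only design choice is the *base measure* of the polytope.

They choose the base measure in two ways, and each has a drawback.

- *Minimax choice.* It protects against every input and ignores where the users actually are. If all users sit at one output point, the best mechanism has zero cost, while the minimax one generally does not.
- *Validation.* Their MovieLens experiment selects the base measure on validation users. The privacy guarantee of WPM does not cover this step.

We ask whether minimax optimality can be strengthened to near-optimality for the population at hand when the validation users are also protected by LDP. The answer is a staircase. The table gives the number of users that is necessary and sufficient in the worst case over $k$-point spaces, up to logarithmic factors. Here $\mathcal X$ is the input space and $\mathcal V$ is the output space.

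| Competitive ratio | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,6)$ |
|---|---|---|---|---|---|
| $\mathcal V=\mathcal X$ | $k$ | $k^{1/2}$ | $k^{1/3}$ | $k^{1/4}$ | $k^{1/5}$ |
| $\mathcal V\subseteq\mathcal X$ | $k$ | $k$ | $k^{1/3}$ | $k^{1/3}$ | $k^{1/5}$ |

We make three contributions.

- We prove the lower bounds for every Wasserstein order $p$, every $\varepsilon$, and arbitrary interaction (Theorem 5).
- We match every step, with no loss in the competitive ratio, no additive error, and no dependence on the aspect ratio of the metric (Theorem 8). The main device is an encoding of each input by its ranking of the outputs.
- We show that the polynomial cost disappears if the metric is Euclidean or if the validation users are unprotected (Proposition 9).

### 1.1 Related Work

**Private sampling beyond the worst case.** Zamanlooy et al. (2025) and Ghoukasian et al. (2025) design samplers around a public distribution. Lee et al. (2026) treat multiple samples and approximate LDP. These works use $f$-divergences and take the reference distribution as given. Feldman et al. (2024) study instance optimality in Wasserstein distance for density estimation with a trusted curator.

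**Private clustering and selection.** Choosing a base measure resembles fractional clustering. With a trusted curator, constant-factor clustering with additive error is possible in general metrics (Gupta et al., 2010). The local algorithms of Stemmer (2020) and Chang et al. (2021) are Euclidean. The closest lower bound is due to Ullman (2018): locally private selection among $k$ candidates, to small additive error, needs $\Omega(k\log k)$ users. This corresponds to the first column of the table. We know of no earlier result giving the other columns. An analogous staircase holds for deterministic distance queries in metric 1-median selection (C.-L. Chang, 2018).

**Borrowed techniques.** Our lower bound combines chi-square contraction (Acharya et al., 2020) with the rectangle property of transcripts, as used for LDP by Joseph et al. (2019). The nested balls in Lemma 6 follow the ball-growing arguments used for metric embeddings (Matoušek, 1996), and inverse-rank weights appear in small-world routing (Liben-Nowell et al., 2005). We also use the vector randomizer of Duchi et al. (2018), the factorization viewpoint of Edmonds et al. (2020), and optimization through statistical queries (Feldman et al., 2017).

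### 1.2 Notation

Throughout, $(\mathcal X,d)$ is a metric space with $k\ge2$ points, $\mathcal V\subseteq\mathcal X$ has $k_v\ge1$ points, and $p\ge1$. The closed ball is $B(x,r)$, and the total mass of a measure $a$ is $|a|$. We put $K=e^\varepsilon$ and $\bar\varepsilon=\min\{\varepsilon,1\}$.

## 2 Preliminaries

### 2.1 Wasserstein Projection Mechanism

A mechanism $\mathcal M:\mathcal P(\mathcal X)\to\mathcal P(\mathcal V)$ is $\varepsilon$-LDP if $\mathcal M[\mu]\le K\mathcal M[\mu']$ for all $\mu,\mu'$. We represent a base measure $m$ by $a=e^{-\varepsilon/2}m$. The feasible base measures supported on $L\subseteq\mathcal V$, and their LDP polytopes, are
$$\mathcal A(L)=\{a\in\mathbb R_+^L:1/K\le|a|\le1\},\qquad Q(a)=\{\nu\in\mathcal P(\mathcal V):a\le\nu\le Ka\}.$$
The WPM $\mathcal M_a$ maps $\mu$ to a minimizer of $W_p(\nu,\mu)$ over $\nu\in Q(a)$. Takakura et al. (2026) show that a mechanism is $\varepsilon$-LDP if and only if its range lies in some $Q(a)$. The cost of a Dirac input is
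$$\phi_x(a)=W_p^p(\mathcal M_a[\delta_x],\delta_x)=\min_{\nu\in Q(a)}\sum_y\nu(y)d(x,y)^p .$$

### 2.2 Tuning Protocols

A *population* $P$ is a distribution on $\mathcal P(\mathcal X)$. Its *aggregate* is $\rho=\mathbb E_{\mu\sim P}\,\mu$.

In a *tuning protocol*, $n$ users hold independent draws from $P$ and exchange messages with a server for finitely many rounds. A user may speak many times. Each message depends on the sender's input, the sender's coins, and the transcript so far. The server knows $(\mathcal X,\mathcal V,d)$, its coins are part of the transcript, and it finally outputs $\hat a\in\mathcal A(\mathcal V)$.

We require that changing one user's input changes the probability of any transcript event by a factor of at most $K$.

## 3 Main Result: Sharp Thresholds for Tuning

### 3.1 Problem Formulation

We restrict the worst case to populations with a given aggregate:
$$U_\rho[\mathcal M]=\sup_{P\text{ with aggregate }\rho}\big(\mathbb E_{\mu\sim P}W_p^p(\mathcal M[\mu],\mu)\big)^{1/p},\qquad \mathrm{OPT}(\rho)=\inf_{\varepsilon\text{-LDP }\mathcal M}U_\rho[\mathcal M].$$
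The objective of Takakura et al. is $\sup_\rho U_\rho[\mathcal M]$. Their reduction to Dirac inputs also applies to each $U_\rho$.

**Proposition 1.** *Let $F(a)=\mathbb E_{x\sim\rho}\phi_x(a)$. Then $U_\rho[\mathcal M_a]^p=F(a)$ and $\mathrm{OPT}(\rho)^p=\min_{a\in\mathcal A(\mathcal V)}F(a)$.*

**Definition (Competitive tuning).** A protocol is *$C$-competitive* if, for every population with aggregate $\rho$, it achieves $U_\rho[\mathcal M_{\hat a}]\le C\cdot\mathrm{OPT}(\rho)$ with probability at least $2/3$.

If each user holds a single point, $U_\rho$ of a WPM is its actual cost on the population. For general users, one might hope to compete with a mechanism that knows all of $P$. This is impossible.

**Proposition 2.** *On a two-point space, for every finite $n$ and $C$, no protocol achieves*
$$\mathbb E_PW_p^p(\mathcal M_{\hat a}[\mu],\mu)\le C^p\inf_a\mathbb E_PW_p^p(\mathcal M_a[\mu],\mu)$$
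*with probability at least $2/3$ for all $P$.*

Both propositions are proved in Appendix B.

### 3.2 Optimal Number of Users

Let $n_=(k,C,\varepsilon)$ be the least $n$ such that every space with at most $k$ points and $\mathcal V=\mathcal X$ has a $C$-competitive protocol with $n$ users. Define $n_\subseteq(k,C,\varepsilon)$ in the same way, allowing every $\mathcal V\subseteq\mathcal X$.

**Theorem 3 (Sharp thresholds).** *Fix $p\ge1$ and a non-integer $C>1$. Let either*

- *$n=n_=(k,C,\varepsilon)$ and $t=\lfloor C\rfloor$, or*
- *$n=n_\subseteq(k,C,\varepsilon)$ and $t$ be the largest odd integer below $C$.*

*There are $c_1,c_2,k_0>0$, depending only on $p$ and $C$, such that for all $k\ge k_0$ and $\varepsilon>0$,*
$$c_1\,\frac{e^{\varepsilon}}{\bar\varepsilon^2}\,k^{1/t}\;\le\; n\;\le\; c_2\,\frac{e^{19\varepsilon}}{\bar\varepsilon^2}\,k^{1/t}\log^4k .$$

The same bounds determine the best ratio for a given number of users, including its leading constant.

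**Corollary 4.** *Fix $p$ and $\varepsilon$, and let $k\to\infty$. Consider the infimum of the ratios achievable with $n$ users on all spaces with at most $k$ points.*

1. *If $n=\lceil k^\alpha\rceil$ with $0<\alpha<1$ and $1/\alpha\notin\mathbb N$, it converges to $\lceil1/\alpha\rceil$ when $\mathcal V=\mathcal X$. For general $\mathcal V$, it converges to the least odd integer above $1/\alpha$.*
2. *If $(\log k)^{\omega(1)}\le n\le k^{o(1)}$, it is $(1+o(1))\log k/\log n$ in both settings.*

Appendix F derives these statements from Theorems 5 and 8.

### 3.3 Lower Bound

**Theorem 5 (Lower bound).** *Let $t\ge1$ be an integer. Put $s=t+1$ (matched case), or suppose $t$ is odd and put $s=t+2$ (mismatched case). Let $1\le C<s$, $\kappa=1-C/s$, and $\Gamma=\min\{K,2s^p/\kappa\}$. Suppose integers $N$ and $\Delta\ge3$ satisfy $\Delta^t\le\kappa^2N/(12\Gamma)$.*

*Then there is a space with $2N+1$ points, with $\mathcal V=\mathcal X$ in the matched case, on which every $C$-competitive protocol has*
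$$n\ge\frac{K\Delta}{8\Gamma^2\bar\varepsilon^2}.$$

The proof is in Appendix C. It places users on the neighbors of a hidden vertex in a bipartite expander of degree $\Delta$. The hidden vertex serves them at distance $1$, but each user reveals only $O(1/\Delta)$ information about it. An output chosen without this information is typically more than $t$ steps away. If outputs are confined to the hidden vertex's side, these distances are odd, which produces the double steps.

## 4 Proposed Method: Tuning via Rank Vectors

Optimizing over all of $\mathcal V$ takes about $k_v$ users. We therefore first find a shortlist of about $k_v^{1/t}$ outputs that loses only a factor close to $t$.

For $x\in\mathcal X$, order $\mathcal V$ by distance from $x$, breaking ties arbitrarily. Let $\mathrm{rank}_x(y)\in\{1,\dots,k_v\}$ be the position of $y$. With $H=\sum_{j\le k_v}1/j$, define the unit vector
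$$\psi_x(y)=\big(H\cdot\mathrm{rank}_x(y)\big)^{-1/2},\qquad y\in\mathcal V,$$
and put $\psi=\mathbb E_{x\sim\rho}\psi_x$. Let $\mathcal B$ be the family of sets $\mathcal V\cap B(v,r)$ with $v\in\mathcal V$ and $r\ge0$, so that $|\mathcal B|\le k_v^2$. For $B\in\mathcal B$, put $b_B=\mathbf 1_B/\sqrt{|B|}$.

Call an integer $t\ge1$ *admissible* if $t$ is odd or $\mathcal V=\mathcal X$.

**Lemma 6 (Rank vectors detect nearby balls).** *Let $t$ be admissible, $v\in\mathcal V$, and $r\ge0$. There are $B_0,\dots,B_{t-1}\in\mathcal B$, all contained in $B(v,(t-1)r)$, such that every $x\in B(v,r)$ satisfies*
$$\frac1t\sum_{j=0}^{t-1}\langle\psi_x,b_{B_j}\rangle\ge H^{-1/2}k_v^{-1/(2t)} .$$

A correlation of this size can be detected with about $k_v^{1/t}$ users. Since $\psi_x$ does not depend on $r$, one report serves all scales. In the algorithm below, $\mathrm{OPT}_L=\min_{a\in\mathcal A(L)}F(a)^{1/p}$.

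> **Algorithm 1: Private tuning of the base measure**
>
> **Input:** an admissible $t$ and $\eta\in(0,1/2]$. Set $\theta=\eta k_v^{-1/(2t)}/(3K\sqrt H)$ and $\zeta=(\eta/12)^p/K^2$. Each batch of estimates uses fresh users and Lemma 10.
>
> 1. **Shortlist.** Estimate $\langle\psi,b_B\rangle$ within $\theta$ for all $B\in\mathcal B$. Mark the balls whose estimate is at least $2\theta$. Greedily build a set $L$ that meets every marked ball.
> 2. **Scale.** By binary search, find $o\in L$ and $R\ge0$ with $\rho(B(o,R))\ge1-\zeta$ and $R^p\le(2K/\zeta)\mathrm{OPT}_L^p$.
> 3. **Optimization.** By exponential weights, approximately minimize $\mathbb E_{x\sim\rho}[\mathbf 1_{B(o,R)}(x)\phi_x(a)]$ over $\mathcal A(L\cap B(o,2R))$. Return the result $\hat a$.

**Lemma 7 (Shortlist).** *If the estimates in Step 1 are accurate, then*
$$1\le|L|\le1+2\theta^{-2}\log k_v,\qquad \mathrm{OPT}_L\le\frac{t}{1-\eta}\,\mathrm{OPT}(\rho).$$

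Both lemmas are proved in Appendix D. There is no additive error because the competing mechanism is itself private. None of its outputs can specialize to a set of inputs with mass much smaller than $1/K$.

**Theorem 8 (Upper bound).** *For every admissible $t$, Algorithm 1 is $(1+6\eta)t$-competitive. It uses at most $c\,K^{19}\bar\varepsilon^{-2}k_v^{1/t}\log^4k$ users, where $c$ depends only on $p$ and $\eta$. Each user sends one bit.*

Appendix E gives the proof and the details of Steps 2 and 3. The running time is polynomial in $k$ and the number of users.

The polynomial lower bounds need both private validation and a non-Euclidean metric.

**Proposition 9.** *Fix $p$, $C>1$, and an upper bound on $\varepsilon$.*

1. *Without privacy for the validation users, $O(\log^2k)$ users suffice for ratio $C$ on every space.*
2. *If $\mathcal X$ is a subset of a Euclidean space of any dimension, there is a $C$-competitive private protocol with $O(\bar\varepsilon^{-2}\log^2k)$ users.*

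This is proved in Appendix G.

## 5 Conclusion

The minimax guarantee of WPM can be strengthened to a guarantee for each aggregate distribution, and we have determined the price of doing so. The required number of users drops at every integer competitive ratio. Under support mismatch, it drops only at odd integers.

**Limitations and Future Work.** Our bounds differ by a factor $\log^4k$ and in the exponent of $e^\varepsilon$, which we did not optimize. They do not decide the case where $C$ is exactly a threshold. The lower bound is a worst case over metric spaces, and a characterization for each individual space remains open. We have not evaluated the protocol empirically.

## A Auxiliary Results

The following is a standard one-bit form of the randomizer of Duchi et al. (2018).

**Lemma 10.** *Let $w_x$ ($x\in\mathcal X$) and $b_1,\dots,b_J$ be vectors of Euclidean norm at most $1$, and let $\alpha,\beta\in(0,1)$. With $O(\log(2J/\beta)/(\alpha\bar\varepsilon)^2)$ users, each sending one $\varepsilon$-LDP bit, the server can estimate all $\mathbb E_{x\sim\rho}\langle w_x,b_j\rangle$ within $\alpha$, with probability at least $1-\beta$.*

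*Proof.* Add a coordinate, in which every $b_j$ vanishes, to make $\|w_x\|=1$. A user with input $\mu$ draws $x\sim\mu$, so that $x\sim\rho$. The server publishes a fresh standard Gaussian vector $g$. The user sends the sign of $\langle g,w_x\rangle$, flipped with probability $1/(K+1)$. This bit $\sigma$ is $\varepsilon$-LDP.

Put $\lambda=(K-1)/(K+1)\ge\bar\varepsilon/3$. The variable $Z=\sigma\langle g,b_j\rangle$ has mean $\lambda\sqrt{2/\pi}\,\mathbb E\langle w_x,b_j\rangle$, and $|Z|=|\langle g,b_j\rangle|$. For an independent copy $Z'$ and any real $h$,
$$\mathbb Ee^{h(Z-\mathbb EZ)}\le\mathbb E\cosh(h(Z-Z'))\le\mathbb E\cosh(2hZ)\le e^{2h^2}.$$
Hence the rescaled average over $n$ users errs by more than $\alpha$ with probability at most $2\exp(-n\alpha^2\lambda^2/(4\pi))$. Take a union bound over $j$. ∎

In dimension one, the lemma estimates the mean of any function $\mathcal X\to[-1,1]$. We call this a *scalar query*.

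We also use the following immediate fact. For every map $\sigma:\mathcal V\to L$,
$$\nu\in Q(a)\quad\Longrightarrow\quad\sigma_\#a\in\mathcal A(L)\ \text{ and }\ \sigma_\#\nu\in Q(\sigma_\#a).\tag{1}$$

## B Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\nu_x$ attain $\phi_x(a)$. The mixture $\sum_x\mu(x)\nu_x$ belongs to $Q(a)$. The coupling $\mu(x)\nu_x(y)$ therefore gives
$$W_p^p(\mathcal M_a[\mu],\mu)\le\sum_x\mu(x)\phi_x(a).$$
Thus $U_\rho[\mathcal M_a]^p\le F(a)$, and the population of Dirac inputs attains equality. Every $\varepsilon$-LDP mechanism has its range in some $Q(a)$, so it is dominated by $\mathcal M_a$. The minimum of $F$ is attained because it is the value of a bounded linear program. ∎

*Proof of Proposition 2.* Let $\mu_0=(\frac12,\frac12)$ and $\mu_+=(\frac1{2K},1-\frac1{2K})$, and let $\mu_-$ be the mirror image of $\mu_+$. For $a=(\frac1{2K},\frac12)$, the polytope $Q(a)$ contains $\mu_0$ and $\mu_+$. By symmetry, another polytope contains $\mu_0$ and $\mu_-$. No polytope contains both $\mu_+$ and $\mu_-$, since their likelihood ratio reaches $2K-1>K$.

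Let $P_\pm$ put mass $1/(4n)$ on $\mu_\pm$ and the rest on $\mu_0$. Both optimal costs are zero, so success under $P_\pm$ requires $\mu_\pm\in Q(\hat a)$. These two events are disjoint, and the two transcript laws are within total variation $1/4$. The success probabilities cannot both be at least $2/3$. ∎

## C Proof of Theorem 5

**Step 1: The space.** Marcus, Spielman and Srivastava (2018) prove that for every $N$ and $\Delta\ge3$ there is a $\Delta$-regular bipartite multigraph with $N$ vertices on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt{\Delta-1}$.

Call its sides $S$ and $W$, and let $T$ be the biadjacency matrix divided by $\Delta$. Then $T$ is doubly stochastic. For every $f:W\to\mathbb R$, with variances taken under the uniform measures,
$$\operatorname{Var}_S(Tf)\le\frac4\Delta\operatorname{Var}_W(f).\tag{2}$$

Let $\mathcal X=S\cup W\cup\{x_0\}$. On $S\cup W$, use the graph distance truncated at $s$. Put $x_0$ at distance $s$ from every other point. Take $\mathcal V=\mathcal X$ in the matched case and $\mathcal V=S\cup\{x_0\}$ in the mismatched case. The space has two properties.

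(i) If $x\in W$, $y\in\mathcal V$ and $d(x,y)>t$, then $d(x,y)=s$. In the mismatched case this holds because $t$ and all graph distances between $S$ and $W$ are odd.

(ii) Each $y\ne x_0$ has at most $\Delta^t$ points of $W$ within distance $t$. Indeed, all such points are endpoints of walks from $y$ of one fixed length, either $t$ or $t-1$ according to parity.

**Step 2: The populations.** Put $A=s^p/\kappa$. Let $\gamma=1$ if $K\le2A$, and let $\gamma=A/K<1/2$ otherwise. In both cases $K\gamma\le\Gamma$. For $v\in S$, consider Dirac users with aggregate
$$\rho_v=(1-\gamma)\delta_{x_0}+\gamma\,T(v,\cdot).$$

We claim that $\mathrm{OPT}(\rho_v)^p\le\gamma(1+\kappa)$. If $\gamma=1$, the base measure $a=\delta_v$ has cost $1$. Otherwise take $a=(\delta_v+\delta_{x_0})/(K+1)$. Each user then outputs the farther of the two points with probability $1/(K+1)$, so the cost is at most $\gamma+s^p/K=\gamma(1+\kappa)$.

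**Step 3: A fixed base measure serves few populations.** Let $F_v$ denote $F$ for the aggregate $\rho_v$. Call $a$ *good for $v$* if $F_v(a)\le C^p\mathrm{OPT}(\rho_v)^p$. Since $C=s(1-\kappa)$, this implies
$$F_v(a)\le s^p\gamma(1-\kappa^2).\tag{3}$$

Put $b=a(\mathcal V\setminus\{x_0\})$ and $q_v=K\,\mathbb E_{x\sim T(v,\cdot)}\,a(B(x,t))$. The constraint $\nu\ge a$ gives $F_v(a)\ge s^p(1-\gamma)b$. The constraint $\nu\le Ka$, together with (i), gives $F_v(a)\ge s^p\gamma(1-q_v)$. Hence (3) forces $q_v\ge\kappa^2$ and $b\le2\gamma$. The latter is trivial when $\gamma=1$.

For uniform $v\in S$, a point $x\sim T(v,\cdot)$ is uniform on $W$. By (ii), $\mathbb E_vq_v\le Kb\Delta^t/N$. Markov's inequality now shows that every $a$ is good for at most a fraction
$$\frac{2K\gamma\Delta^t}{\kappa^2N}\le\frac16\tag{4}$$
of the vertices $v$.

**Step 4: The transcript reveals little.** Let $\rho_0=\mathbb E_v\rho_v$. Let $\mathbb P_v$ and $\mathbb P_0$ be the laws of the transcript $z$ under $\rho_v$ and $\rho_0$.

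The likelihood of $z$ given inputs $x_1,\dots,x_n\in\operatorname{supp}\rho_0$ is a product over messages. Grouping the factors by sender and normalizing, its density with respect to $\mathbb P_0$ takes the form
$$\prod_{i=1}^nf_i(z,x_i),\qquad\mathbb E_{x\sim\rho_0}f_i(z,x)=1 .$$
Here $f_i(\cdot,x)$ is the density of the transcript conditioned only on $x_i=x$. Consequently $\mathbb E_{\mathbb P_0}f_i(z,x)=1$, and privacy gives $f_i(z,x)\le Kf_i(z,x')$ almost surely.

Fix $i$ and $z$. Write $f=f_i(z,\cdot)$, $f_*=\min f>0$, and $w_v=\mathbb E_{\rho_v}f$. Then $\mathbb E_vw_v=1$ and $w_v\ge f_*$. Using $-\log w\le1/w-1$ and (2),
$$\mathbb E_v[-\log w_v]\le\mathbb E_v\frac{(w_v-1)^2}{w_v}\le\frac{4\gamma^2}{\Delta}\cdot\frac{\mathbb E_W(f-f_*)^2}{f_*}\le\frac{4\gamma^2(K-1)^2}{K\Delta}\,\mathbb E_Wf .$$
The last inequality multiplies the bounds $f-f_*\le(K-1)f_*$ and $f-f_*\le(1-1/K)f$.

The density $d\mathbb P_v/d\mathbb P_0$ is the product of the quantities $w_v$ over the $n$ users. Summing over $i$ and averaging over $z\sim\mathbb P_0$ therefore gives
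$$\mathbb E_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac{4n\gamma^2(K-1)^2}{K\Delta}.$$

**Step 5: Conclusion.** For each $v$, the output is good for $v$ with $\mathbb P_v$-probability at least $2/3$. By (4), the $\mathbb P_0$-probability of this event is at most $1/6$ on average over $v$. Thus $\mathbb E_v\mathrm{TV}(\mathbb P_0,\mathbb P_v)\ge1/2$. Pinsker's and Jensen's inequalities give $\mathbb E_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\ge1/2$, so
$$n\ge\frac{K\Delta}{8(K\gamma)^2(1-1/K)^2}\ge\frac{K\Delta}{8\Gamma^2\bar\varepsilon^2}.\qquad∎$$

## D Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* For $x\in B(v,r)$ and $0\le j\le t$, define
$$A_j=\begin{cases}\mathcal V\cap B(v,jr)&\text{if }t-j\text{ is odd},\\ \mathcal V\cap B(x,jr)&\text{if }t-j\text{ is even}.\end{cases}$$
The triangle inequality gives $A_0\subseteq A_1\subseteq\dots\subseteq A_t$. If $t$ is odd, then $A_0=\{v\}$. If $t$ is even, then $x\in\mathcal V$ by admissibility, and $A_0=\{x\}$.

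Of the two sets $A_j$ and $A_{j+1}$, let $B_j$ be the one centered at $v$ and $B_j'$ the one centered at $x$. The set $B_j$ does not depend on $x$. Its radius is at most $(t-1)r$, because $A_t$ is centered at $x$.

Since $B_j'$ is an initial segment of the ranking of $x$, we have $\psi_x\ge(H|B_j'|)^{-1/2}$ on $B_j'$. Hence
$$\langle\psi_x,b_{B_j}\rangle\ge\frac{|B_j\cap B_j'|}{\sqrt{H|B_j||B_j'|}}=H^{-1/2}\sqrt{\frac{|A_j|}{|A_{j+1}|}}.$$
The $t$ ratios multiply to $1/|A_t|\ge1/k_v$. The inequality of arithmetic and geometric means gives the claim. ∎

*Proof of Lemma 7.*

**Step 1: Size.** A marked ball has $\langle\psi,b_B\rangle\ge\theta$. By Cauchy–Schwarz, $\sum_{y\in B}\psi(y)^2\ge\theta^2$. Since $\sum_y\psi(y)^2\le1$, every family of marked balls has a point lying in at least a $\theta^2$ fraction of its members. After $j$ greedy steps, at most $k_v^2e^{-\theta^2j}$ marked balls remain unhit. This gives the upper bound on $|L|$.

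**Step 2: Coverage.** For $v\in\mathcal V$, let $r(v)$ be the least $r$ with $\rho(B(v,r))\ge\eta/K$. Apply Lemma 6 with $r=r(v)$ and average over $x\sim\rho$. All the inner products are nonnegative, so some $B_j$ has $\langle\psi,b_{B_j}\rangle\ge3\theta$. This ball is marked. Thus there is $\sigma(v)\in L$ with
$$d(v,\sigma(v))\le(t-1)r(v).$$

**Step 3: Cost.** Let $a$ minimize $F$ over $\mathcal A(\mathcal V)$, and let $\nu_x$ attain $\phi_x(a)$. Draw $x\sim\rho$ and then $Y\sim\nu_x$. For each $v$, the bounds $a\le\nu_x\le Ka$ give
$$\Pr[Y=v,\ d(x,v)<r(v)]\le Ka(v)\cdot\frac\eta K\le\eta\Pr[Y=v].$$
Therefore $\mathrm{OPT}(\rho)^p=\mathbb E\,d(x,Y)^p\ge(1-\eta)\,\mathbb E\,r(Y)^p$. By (1) and Minkowski's inequality,
$$\mathrm{OPT}_L\le\big(\mathbb E\,d(x,\sigma(Y))^p\big)^{1/p}\le\mathrm{OPT}(\rho)+(t-1)\big(\mathbb E\,r(Y)^p\big)^{1/p}\le\frac{t}{1-\eta}\mathrm{OPT}(\rho).\qquad∎$$

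## E Proof of Theorem 8

We first assume that all estimates are accurate. Put $u=\mathrm{OPT}_L$, and let $a^*\in\mathcal A(L)$ attain it. Let $v^*\in L$ minimize $\mathbb E_\rho d(x,v)^p$, and call this minimum $M^p$. Every $\nu\in Q(a^*)$ dominates $a^*$, and $|a^*|\ge1/K$. Hence
$$M^p\le Ku^p.\tag{5}$$

**Step 1: Finding the scale.** For each $v\in L$, run a binary search over the distinct distances from $v$. A radius $r$ passes if an estimate of $\rho(B(v,r))$ with error at most $\zeta/4$ is at least $1-3\zeta/4$. The largest radius passes. The search therefore finds a passing radius $R_v$ that is zero or whose predecessor fails.

It follows that $\rho(B(v,R_v))\ge1-\zeta$ and $\Pr[d(x,v)\ge R_v]\ge\zeta/2$. In particular, $R_{v^*}^p\le2M^p/\zeta$. Let $o$ minimize $R_v$, and put $R=R_o$ and $I=B(o,R)$. By (5), with $\Lambda=2K/\zeta$,
$$\rho(I)\ge1-\zeta,\qquad R^p\le\Lambda u^p.\tag{6}$$

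**Step 2: Optimizing the cost on $I$.** Let $L'=L\cap B(o,2R)$ and $F_I(a)=\mathbb E_\rho[\mathbf 1_I(x)\phi_x(a)]$. Moving every output in $L\setminus L'$ to $o$ brings it closer to every point of $I$. So (1) gives $\min_{\mathcal A(L')}F_I\le F_I(a^*)$. We will find $\hat a\in\mathcal A(L')$ with
$$F_I(\hat a)\le F_I(a^*)+\eta u^p.\tag{7}$$

If $R=0$, take $\hat a=\delta_o$. Otherwise put $D=(3R)^p$ and $G=KD$. For $x\in I$ and $a\in\mathcal A(L')$, linear programming duality gives the formula used by Takakura et al. (2026):
$$\phi_x(a)=\max_{0\le\tau\le D}\Big\{\tau+\sum_{y\in L'}a(y)\,h_\tau\big(d(x,y)^p\big)\Big\},\qquad h_\tau(c)=(c-\tau)_+-K(\tau-c)_+ .$$
The range $[0,D]$ suffices because all costs lie in it. The objective has slope $1-|a|\ge0$ to its left and $1-K|a|\le0$ to its right.

Let $\tau_x$ be a maximizer. A subgradient of $F_I$ at $a$ has coordinates
$$\mathbb E_{x\sim\rho}\big[\mathbf 1_I(x)\,h_{\tau_x}(d(x,y)^p)\big],\qquad y\in L'.\tag{8}$$
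Each integrand lies in $[-G,G]$. Put $\xi=\eta/(3^{p+1}K\Lambda)$. Estimate each coordinate within $\xi G$ by a scalar query, and clip the estimate to $[-G,G]$.

The set $\mathcal A(L')$ is the convex hull of the $2|L'|$ measures $\delta_y$ and $\delta_y/K$. Run exponential weights on these measures for $\ell=\lceil2\log(2k)/\xi^2\rceil$ rounds, with the estimated subgradient at the current mixture as a linear loss. For $J$ experts and any loss sequence in $[-G,G]$, exponential weights has average regret at most $G\sqrt{2\log J/\ell}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here this is at most $\xi G$.

Since $\mathcal A(L')$ has $\ell_1$-diameter at most $2$, the estimation errors add at most $2\xi G$. By convexity, the average iterate $\hat a$ is within $3\xi G$ of the minimum of $F_I$. By (6), $3\xi G\le\eta u^p$, which proves (7).

**Step 3: Inputs outside $I$.** Let $a\in\{\hat a,a^*\}$, so that $F_I(a)\le2u^p$. Minkowski's inequality for the measure $\rho|_I\otimes a$, together with (5), gives
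$$\Big(\rho(I)\sum_ya(y)d(y,v^*)^p\Big)^{1/p}\le F_I(a)^{1/p}+M\le3K^{1/p}u .$$
As $\rho(I)\ge1/2$, every $\nu\in Q(a)$ satisfies $W_p(\nu,\delta_{v^*})\le6K^{2/p}u$. Hence $\phi_x(a)^{1/p}$ is within $6K^{2/p}u$ of $d(x,v^*)$ for every $x$, and
$$\phi_x(\hat a)^{1/p}\le\phi_x(a^*)^{1/p}+12K^{2/p}u .$$

Apply this bound for $x\notin I$. Minkowski's inequality, (7) and the choice of $\zeta$ give
$$F(\hat a)^{1/p}\le\big(F_I(\hat a)+F(a^*)-F_I(a^*)\big)^{1/p}+12K^{2/p}\zeta^{1/p}u\le(1+2\eta)u .$$
By Lemma 7, the competitive ratio is at most $t(1+2\eta)/(1-\eta)\le(1+6\eta)t$.

**Step 4: Counting users.** Constants here depend only on $p$ and $\eta$. The shortlist takes one application of Lemma 10, with $O(K^2\bar\varepsilon^{-2}k_v^{1/t}\log^2k)$ users. If the size bounds of Lemma 7 fail, the protocol stops with an arbitrary output. Otherwise $|L|=O(K^2k_v^{1/t}\log^2k)$.

We have $\zeta=\Theta(K^{-2})$ and $\xi=\Theta(K^{-4})$. The rest of the protocol thus makes $O(|L|K^8\log k)$ scalar queries, each with tolerance $\Omega(K^{-4})$. Give each query $O(K^8\bar\varepsilon^{-2}\log(kK))$ fresh users. By a union bound, all estimates are accurate with probability at least $2/3$. Since $\log(kK)=O(K\log k)$, the total is $O(K^{19}\bar\varepsilon^{-2}k_v^{1/t}\log^4k)$. ∎

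## F Proofs of Theorem 3 and Corollary 4

In both cases of Theorem 3 we have $t<C<s$, with $s$ as in Theorem 5. For the upper bound, apply Theorem 8 with $\eta$ so small that $(1+6\eta)t\le C$. For the lower bound, apply Theorem 5 with
$$N=\lfloor(k-1)/2\rfloor,\qquad\Delta=\Big\lfloor\big(\kappa^3N/(24s^p)\big)^{1/t}\Big\rfloor,$$
and use $\Gamma\le2s^p/\kappa$.

Part 1 of Corollary 4 follows by applying Theorem 3 just above and just below the stated limit.

For part 2, fix $\eta$ and take the least odd $t$ for which the bound of Theorem 8, with $k_v=k$, is at most $n$. Then $t=(1+o(1))\log k/\log n$. Letting $\eta\to0$ gives the upper bound.

For the lower bound, take $N$ as above and $\Delta=\lceil8Kn\rceil+1$. Let $t$ be the largest integer with $\Delta^t\le N/(12K(t+1)^2)$, so that $t=(1-o(1))\log k/\log n$. Apply the matched case of Theorem 5 with $C=t$. Since $\Gamma\le K$, ratio $t$ requires at least $\Delta/(8K)>n$ users. ∎

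## G Proof of Proposition 9

Skip the shortlist and take $L=\mathcal V$. Steps 2 and 3 of Appendix E give ratio $1+2\eta$ whenever (6) holds with a known constant $\Lambda$. Choose $\eta$ with $1+2\eta\le C$.

**Part 1.** Run the binary searches in parallel. The protocol then has $O(\log k)$ rounds, each with at most $k$ scalar queries of constant tolerance. By Hoeffding's inequality, $O(\log k)$ unprotected samples answer all the queries of one round.

**Part 2.** In Euclidean space, $\Psi_R(x,y)=\exp(-d(x,y)^2/R^2)$ is a Gram matrix of unit vectors, and so are its entrywise integer powers. Let $\Psi_0$ be the identity matrix. We implement each round with $O(\bar\varepsilon^{-2}\log k)$ users.

*Scale.* Run a binary search over the distinct pairwise distances $r$, including $0$. Put $R=4r/\sqrt\zeta$, and use Lemma 10 to estimate $\mathbb E_\rho\Psi_R(x,v)$ within $\zeta/8$ for all $v\in\mathcal V$. The radius $r$ passes if some estimate is at least $1-\zeta/4$.

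If $\rho(B(v,r))\ge1-\zeta/16$ for some $v$, then $\mathbb E\Psi_R(x,v)\ge1-\zeta/8$, so $r$ passes. If $r$ passes with witness $o$, then $(1-1/e)\Pr[d(x,o)>R]\le3\zeta/8$, so $\rho(B(o,R))\ge1-\zeta$. The search finds a passing $r$ that is zero or whose predecessor fails. Hence $r^p\le16M^p/\zeta$, and (6) holds with a constant $\Lambda$.

*Subgradients.* For $x\in I$, the integrand in (8), divided by $G$, is a function of $\Psi_{3R}(x,y)\in[1/e,1]$. As $\tau_x/D$ ranges over $[0,1]$, these functions are uniformly bounded and equicontinuous. Their Bernstein polynomials therefore approximate them within $\xi/2$, with degree and coefficients bounded by constants.

Write the polynomial for $x$ as $\sum_jc_{x,j}\Psi_{3R}(x,y)^j$, with $c_{x,j}=0$ for $x\notin I$. Write $\Psi_{3R}(x,y)^j=\langle\Phi_x^j,\Phi_y^j\rangle$ with unit vectors $\Phi^j_x$. The polynomial equals
$$\Big\langle\bigoplus_jc_{x,j}\Phi_x^j,\ \bigoplus_j\Phi_y^j\Big\rangle,$$
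and both vectors have norm bounded by a constant. After rescaling, one application of Lemma 10 estimates all coordinates of (8) within $\xi G$.

There are $O(\log k)$ rounds in total, which gives the claim. ∎
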